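# Deep Sets Below the Dimension Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how narrow the latent space of a Deep Sets model $\rho(\sum_x\phi(x))$ can be on sets of $M$ points in $\mathbb R^d$. The known sufficient dimensions, $2dM+1$ and $2dM$, match the number of parameters in a pair of inputs. We show that this count is not the answer: latent dimension $(2d-1)M$ suffices for uniform approximation of every continuous permutation invariant function. For point clouds in $\mathbb R^3$ this replaces $6M$ by $5M$. The encoder is explicit and takes power sums of $2d-1$ piecewise linear scalar channels. We prove that $2d-1$ channels is optimal for every $d$ and every $M\ge 4d$. For exact representation we lower the sufficient dimension to $(2M-1)d$. For weighted sets we obtain $2dM$, which is optimal among all encoders up to $O(d\log M)$ when $d$ is a power of two.

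## 1 Introduction

A network that reads a set through a sum $\sum_x\phi(x)\in\mathbb R^N$ sees nothing of its input except $N$ numbers. Zaheer et al. [1] proved that such networks express all permutation invariant functions on a countable universe. They also proved that $N=M+1$ suffices for continuous functions of $M$ real numbers. For elements of $\mathbb R^d$ they gave an approximation theorem, with no bound on $N$ in its statement.

The scalar case is now understood: $N=M$ is necessary and sufficient [2]. For vectors, $2dM+1$ coordinates suffice [3, 4], and the bound $2dM$ is given in [5]. The recent paper [6] proves that $d(M-1)$ coordinates are necessary and lists the minimal dimension as an open problem.

The number $2dM$ has a simple explanation. Two inputs have $2dM$ degrees of freedom, and each generic feature removes one. We construct non-generic features that save one coordinate for every element of the set.

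**Main contributions.** (i) We prove universality with latent dimension $(2d-1)M$, using a construction that we call a *relay* (Sec. 2, Sec. 3). (ii) We show that its number of scalar channels, $2d-1$, is exactly optimal. (iii) We prove exact representation with latent dimension $(2M-1)d$. (iv) We treat sets of varying size, equivariant functions and weighted sets (Sec. 4).

## 2 Permutation Invariance and Latent Dimension

### 2.1 Problem Definition

Let $K=[0,1]^d$. An input is a multiset $X=\{x_1,\dots,x_M\}$ in $K$. Multisets of a given size form a compact metric space under
$$\operatorname{dist}(X,Y)=\min_{\pi}\max_m\|x_m-y_{\pi(m)}\|_\infty ,$$
where $\pi$ runs over permutations. Continuous functions on this space are the same as continuous permutation invariant functions on $K^M$.

A *model of latent dimension $N$* is a function
$$X\mapsto\rho\Big(\sum_{x\in X}\phi(x)\Big),\qquad \phi:K\to\mathbb R^N,\quad \rho:\mathbb R^N\to\mathbb R\ \text{ continuous}.$$
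Let $N_{\rm ex}(M,d)$ be the least $N$ for which every continuous invariant function is such a model. Let $N_{\rm ap}(M,d)$ be the least $N$ for which these models are uniformly dense among continuous invariant functions. Both $\phi$ and $\rho$ may depend on the target, and $N_{\rm ap}\le N_{\rm ex}$.

A *channel* is a continuous function $g:K\to\mathbb R$. Its *marginal* on $X$ is the multiset $g(X)$. A *model with $A$ channels* is a model whose encoder is
$$\phi(x)=\big(g_k(x)^l\big)_{1\le k\le A,\ 1\le l\le M}\in\mathbb R^{AM}.\tag{1}$$
By Newton's identities, the pooled vector carries exactly the information in the $A$ marginals.

We say that a list of channels is **$(M,\varepsilon)$-resolving** if any two multisets of the same size $m\le M$ that have equal marginals in every channel are at distance at most $\varepsilon$.

### 2.2 Structure

**Theorem 1.** *For all $M,d\ge1$ and $\varepsilon>0$ there are $2d-1$ piecewise linear channels on $[0,1]^d$ that are $(M,\varepsilon)$-resolving. A function on $K^M$ is continuous and permutation invariant iff it is a uniform limit of models with $2d-1$ channels. In particular,*
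$$N_{\rm ap}(M,d)\le(2d-1)M .$$

The encoder depends only on $M$, $d$ and $\varepsilon$. It achieves any error larger than the modulus of continuity of the target at scale $\varepsilon$. The next theorem shows that no channel can be spared.

**Theorem 2.** *Let $d\ge1$ and $M\ge4d$. Models with $A$ channels are dense among continuous invariant functions iff $A\ge2d-1$.*

The lower bound applies to every function of the $A$ marginals. It therefore covers featurewise sorting, and all encoders $\sum_{k\le A}\psi_k(g_k(x))$ of any latent dimension.

For exact representation we save $d$ coordinates by a different argument.

**Theorem 3.** *For all $M,d\ge1$ there is a polynomial map $\phi:K\to\mathbb R^{(2M-1)d}$ such that a function on $K^M$ is continuous and permutation invariant iff it equals $\rho(\sum_{x\in X}\phi(x))$ for some continuous $\rho$. In particular, $N_{\rm ex}(M,d)\le(2M-1)d$.*

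Together, Theorems 1 and 3 give
$$N_{\rm ap}(M,d)\le 2dM-\max(M,d).$$
For $d=1$ this is the optimal value $M$. For $d=2$, the familiar complex power sums give the better bound $2M$. For $d\ge3$, Theorem 1 is to our knowledge the first bound whose coefficient of $M$ is below $2d$. The three theorems are proved in Appendices A, B and C.

### 2.3 Related Results

**Kolmogorov–Arnold representation.** Kolmogorov [10] found $2d+1$ functions $g_k$ such that every continuous function on $K$ has the form $\sum_k\psi_k\circ g_k$. Their marginals determine every multiset. Sternfeld [11] showed that $2d+1$ is minimal for such superpositions when $d\ge2$. Theorem 2 says that the threshold becomes $2d-1$ when sets have bounded size and an arbitrarily small error is allowed.

**Regular maps.** A map is $k$-regular if it sends any $k$ distinct points to linearly independent vectors. Buczyński, Januszkiewicz, Jelisiejew and Michałek [12] construct such maps by shrinking the domain, so that a projection only has to avoid limits of secants at one point. Theorem 3 adapts their idea to multisets. Lower bounds for regular maps use Stiefel–Whitney classes of configuration spaces [13, 14], and so do ours. The additional step in Theorem 2 is to match one marginal by a reflection, which halves the number of antisymmetric equations needed for that channel.

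## 3 Relay Encoders

### 3.1 Architecture

We add one input coordinate $u\in[0,1]$ at a time. Suppose that channels $g_0,\dots,g_{A-1}$ in the earlier coordinates $z$ are given, rescaled to take values in $[0,1]$. We would like to know their marginals separately on each short range of $u$.

To arrange this, we store each $g_k(z)$ in a unit interval of values of some new channel, and move it to a fresh interval as $u$ grows. Only one $g_k$ is in transit at any time, so one spare channel is enough. The transit is made with $\min$ and $\max$, and the extra value it creates depends on $u$ alone. The marginal of $u$ lets us subtract that value.

Precisely, let $c(t)=\min(1,\max(0,t))$ and write $g_j=g_{j\bmod A}$ for $j\in\mathbb Z$. Fix an integer $L\ge1$, and put $\tau=Lu$ and $J=\{-A,\dots,L-1\}$.

- For $j\in J$, compute
$$q_j(z,u)=\max\big\{c(\tau-j-A),\ \min\{g_j(z),\,c(\tau-j)\}\big\}.\tag{2}$$
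- For $r=0,\dots,A$, compute
$$h_r=\sum_{j\in J,\ j\equiv r \ (\mathrm{mod}\ A+1)}q_j.\tag{3}$$
- Output the $A+2$ channels $u,h_0,\dots,h_A$.

For example, take $A=1$ and $g_0(z)=z$, and let $b$ be the fractional part of $\tau$. Up to integer shifts, $h_0$ and $h_1$ are $\min(z,b)$ and $\max(z,b)$. They exchange roles whenever $\tau$ passes an integer.

**Lemma 4.** *Let $A\ge1$, and let $g_0,\dots,g_{A-1}:[0,1]^d\to[0,1]$ be $(M,\varepsilon)$-resolving. If $L\ge MA/\varepsilon$, then $u,h_0,\dots,h_A$ are $(M,\varepsilon)$-resolving on $[0,1]^{d+1}$.*

Starting from the identity on $[0,1]$, we reach $2d-1$ channels after $d-1$ relays. For $\varepsilon\le1$ they are computed by a ReLU network with $O(d^2M/\varepsilon)$ units. The network grows as $\varepsilon$ decreases, but the latent dimension stays fixed.

### 3.2 Other Related Works

The bound $2dM+1$ of Dym and Gortler [3] and Amir et al. [4] comes from generic features and a dimension count. Tabaghi and Wang [5] arrive at $2dM$ through multisets whose elements can be labelled by a scalar identifier. The lower bounds of Wagstaff et al. [2] and of Syed, Nambiar and Siegel [6] use the Borsuk–Ulam theorem. From [6] we take the device of spending one input point as a label, which handles encoders that depend on the target.

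Pooling scalar channels separately is an established design. It appears in featurewise sort pooling [7], and with linear channels in [8, 9]. The contributions here are the relay, the resulting latent dimension, and the exact number of nonlinear channels that the design needs.

## 4 Applications

### 4.1 Varying Size and Equivariant Outputs

**Corollary 5.** *(a) Models of latent dimension $(2d-1)M+1$ uniformly approximate every function on multisets of size at most $M$ that is continuous for each size.*

*(b) Every continuous permutation equivariant map $\mathbf f:K^M\to\mathbb R^M$, $M\ge2$, is a uniform limit of maps with components $\rho(x_m,\sum_{x\in X}\phi(x))$, where $\phi$ takes values in $\mathbb R^{(2d-1)(M-1)}$.*

### 4.2 Weighted Sets

Let $\mathcal W_M$ be the space of measures $\mu=\sum_{m=1}^M c_m\delta_{x_m}$ with $c_m\in[0,1]$ and $x_m\in K$. It is compact in the metric
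$$d_{\rm BL}(\mu,\nu)=\sup\Big\{\Big|\int F\,d(\mu-\nu)\Big|:\ |F|\le1,\ \operatorname{Lip}F\le1\Big\}.$$
Let $N_{\rm wt}(M,d)$ be the least $N$ for which the models $\rho(\sum_m c_m\phi(x_m))$ are dense in $C(\mathcal W_M)$.

Injective encoders of dimension $2(d+1)M+1$ are given in [4]. The general construction in [12] has the same coefficient $2(d+1)$ of $M$, with improvements for small $d$ or small $M$. In this setting we can determine the optimal coefficient for infinitely many $d$. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$.

**Theorem 6.** *For all $M,d\ge1$ we have $N_{\rm wt}(M,d)\le2dM$. If $M\ge2$ and $d\ge2$ is a power of two, then*
$$N_{\rm wt}(M,d)\ge2d(M-1)-(d-1)\,\alpha(M-1).$$

## 5 Summary

Deep Sets on $M$ points in $\mathbb R^d$ are universal with latent dimension $(2d-1)M$, and the $2d-1$ channels that achieve this are optimal for $M\ge4d$. Two questions remain open. First, we do not determine $N_{\rm ap}(M,d)$ for $d\ge3$, because Theorem 2 concerns channel models. When $d-1$ is a power of two, the optimal coefficient of $M$ over all encoders lies between $2d-2$ and $2d-1$ (Appendix D). Second, we do not know whether a saving proportional to $M$ is possible for exact representation when $d\ge3$.

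# Appendix

## A Proofs Related to Theorem 1

### A.1 The Relay

*Proof of Lemma 4.* Let $X,Y$ be multisets of points $(z,u)$, of the same size $m\le M$, with equal marginals in $u,h_0,\dots,h_A$.

*Step 1: the marginals of every $q_j$ agree.* Each $q_j$ takes values in $[0,1]$. If $q_{j+A+1}>0$, then $\tau>j+A+1$, and hence $q_j=1$. So at every point the summands of $h_r$, listed by increasing $j$, have the form $1,\dots,1,q,0,\dots,0$ with $q\in[0,1]$. The summand in position $i=0,1,\dots$ therefore equals $c(h_r-i)$. Thus each $q_j$ is a function of a single $h_r$, and $q_j(X)=q_j(Y)$.

*Step 2: counts in strips agree.* Let $s\in[0,1)$ and $j\in J$, and put $I_{j,s}=(j+s,\ j+A+s]$. By (2), $q_j>s$ holds exactly when either $\tau>j+A+s$, or both $\tau>j+s$ and $g_j(z)>s$. Hence
$$\mathbf 1[q_j>s]-\mathbf 1[\tau>j+A+s]=\mathbf 1[\tau\in I_{j,s}]\cdot\mathbf 1[g_j(z)>s].\tag{4}$$
The left side has the same sum over $X$ as over $Y$, so the right side does too.

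*Step 3: marginals on clusters agree.* Sort the common multiset $\tau(X)=\tau(Y)$ and cut it at every gap of length at least $A$. Call the pieces clusters. Each cluster has diameter at most $(m-1)A$. Two points of $I_{j,s}$ differ by less than $A$, so $I_{j,s}$ meets at most one cluster.

Fix a cluster $C$. Let $X_C$ and $Y_C$ consist of the points of $X$ and $Y$ with $\tau\in C$. These have the same size. Fix $k\in\{0,\dots,A-1\}$ and $s\in[0,1)$. The intervals $I_{j,s}$ with $j\in J$ and $j\equiv k\pmod A$ are disjoint and cover $[0,L]$. Summing (4) over those that meet $C$ gives
$$\#\{(z,u)\in X_C:g_k(z)>s\}=\#\{(z,u)\in Y_C:g_k(z)>s\}.$$
This holds for all $s\in[0,1)$, and $g_k$ takes values in $[0,1]$. So the $z$-parts of $X_C$ and $Y_C$ have the same $g_k$-marginal for every $k$.

*Step 4: matching.* By hypothesis, some bijection $X_C\to Y_C$ moves each $z$ by at most $\varepsilon$. It moves each $u$ by at most $(m-1)A/L\le\varepsilon$. The union of these bijections over all clusters shows that $\operatorname{dist}(X,Y)\le\varepsilon$. ∎

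### A.2 The Outer Function

The following partition of unity argument is standard.

**Lemma 7.** *Let $Z$ be a compact metric space, and let $\Phi:Z\to\mathbb R^N$ and $f:Z\to\mathbb R$ be continuous. Suppose that $\Phi(X)=\Phi(Y)$ implies $|f(X)-f(Y)|<\eta$. Then some continuous $\rho:\mathbb R^N\to\mathbb R$ satisfies $|f-\rho\circ\Phi|<\eta$ on $Z$.*

*Proof.* For $Y\in Z$ let
$$U_Y=\mathbb R^N\setminus\Phi\big(\{X:|f(X)-f(Y)|\ge\eta\}\big).$$
This set is open, and it contains both $\Phi(Y)$ and $\mathbb R^N\setminus\Phi(Z)$. By compactness of $\Phi(Z)$, finitely many $U_{Y_i}$ cover $\mathbb R^N$. Take a subordinate partition of unity $(\chi_i)$ and put $\rho=\sum_i f(Y_i)\chi_i$. If $\chi_i(\Phi(X))>0$, then $|f(X)-f(Y_i)|<\eta$. Averaging over $i$ proves the claim. ∎

*Proof of Theorem 1.* On $[0,1]$ the identity channel is $(M,\varepsilon)$-resolving. Apply Lemma 4 a total of $d-1$ times. Before each application, rescale the channels into $[0,1]$ by injective affine maps, which preserves equality of marginals. This gives $2d-1$ resolving channels, and they are piecewise linear by (2) and (3).

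Given a continuous invariant $f$ and $\eta>0$, choose $\varepsilon$ so that $\operatorname{dist}(X,Y)\le\varepsilon$ implies $|f(X)-f(Y)|<\eta$. Let $\phi$ be as in (1), and let $\Phi(X)=\sum_{x\in X}\phi(x)$. If $\Phi(X)=\Phi(Y)$, then Newton's identities give equal marginals, so $\operatorname{dist}(X,Y)\le\varepsilon$. Lemma 7 supplies $\rho$. Conversely, uniform limits of models are continuous and invariant. ∎

*Proof of Corollary 5.* For (a), append the constant $1$ to $\phi$. Equal pooled vectors then force equal sizes and equal marginals. Apply Lemma 7 to the disjoint union of the spaces of multisets of each size.

For (b), use the encoder of Theorem 1 for size $M-1$, and put $\Phi(X)=(x_1,\sum_m\phi(x_m))$ on $K^M$. If $\Phi(X)=\Phi(Y)$, then $x_1=y_1$, and the multisets of remaining points are within $\varepsilon$. The component $f_1$ is invariant under permutations that fix the first index. So for small $\varepsilon$, Lemma 7 approximates $f_1$ by $\rho\circ\Phi$. By equivariance the same $\rho$ serves for every $f_m$. ∎

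## B Proof of Theorem 2

Sufficiency is Theorem 1. Necessity is trivial for $d=1$, so assume $d\ge2$. We first pass from density to resolving channels. We then obstruct such channels in special dimensions, and use the relay to reach all other dimensions.

### B.1 From Density to Resolution

**Lemma 8.** *If models with $A$ channels are dense for size $M\ge2$, then for every $\varepsilon>0$ there are $A$ channels that are $(M-1,2\varepsilon)$-resolving.*

*Proof.* Let $K'=[0,\frac12]^d$. Choose finitely many multisets $X_j$ in $K'$, of sizes between $1$ and $M-1$, such that every multiset in $K'$ of such a size is within $\varepsilon/4$ of some $X_j$ of the same size. Choose distinct labels $p_j\in K\setminus K'$.

For $X$ in $K'$ of size $|X_j|$, let $X^{(j)}$ be $X$ together with $M-|X_j|$ copies of $p_j$. For each $j$ these padded multisets form a compact set, and these sets are pairwise disjoint. By Tietze's theorem there is a continuous invariant $f$ with
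$$f(X^{(j)})=\operatorname{dist}(X,X_j).$$
Take a model with channels $g_1,\dots,g_A$ that is within $\varepsilon/4$ of $f$.

Suppose that $X,Y$ in $K'$ have the same size, at most $M-1$, and equal marginals. Choose $j$ with $\operatorname{dist}(X,X_j)\le\varepsilon/4$. The model takes the same value on $X^{(j)}$ and $Y^{(j)}$. Hence $\operatorname{dist}(Y,X_j)\le3\varepsilon/4$, and $\operatorname{dist}(X,Y)\le\varepsilon$. The channels $x\mapsto g_k(x/2)$ are as required. ∎

### B.2 A Family of Configurations

Cohomology has coefficients in $\mathbb F_2$. We write $w$ for the total Stiefel–Whitney class and $k\xi$ for the sum of $k$ copies of a bundle $\xi$. We use three standard facts about a closed manifold $Q$.

- **(F1)** If the top Stiefel–Whitney class of a vector bundle over $Q$ is nonzero, then every continuous section has a zero. If the rank equals $\dim Q$, this class counts the zeros of a transverse section modulo $2$.
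- **(F2)** Let $\eta$ be a bundle of rank $r$ over $Q$, and let $\pi:P(\eta)\to Q$ be its projective bundle. Let $\lambda$ be the tautological line bundle and $t=w_1(\lambda)$. Then the pushforward $\pi_!(t^{r-1+i})$ is the degree $i$ part of $w(\eta)^{-1}$. Odd real functions on the unit sphere bundle of $\eta$ are sections of $\lambda$.
- **(F3)** A cohomology class on $S^\infty\times_{\mathbb Z/2}(Q\times Q)$ is determined by its restrictions to the fibre $Q\times Q$ and to the diagonal $\mathbb{RP}^\infty\times Q$ [16, §3].

For an $n$-sheeted covering $E\to Q$, let $\xi$ be the bundle whose fibre at $b$ consists of the real functions on $E_b$. Let $\zeta\subset\xi$ consist of the functions with sum zero. Then $\zeta$ has rank $n-1$, and $w(\zeta)=w(\xi)$.

The next lemma is known. The construction and the computations go back to Chisholm, Hưng and Gromov; see [13, 14, 15]. We include a proof for completeness.

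**Lemma 9.** *Let $d\ge2$ and let $n$ be a power of two. There are a closed manifold $Q$, an $n$-sheeted covering $E\to Q$, and a continuous map $x:E\to(0,1)^d$ that is injective on each fibre, such that*

1. *$w_{n-1}(\xi)^{d-1}\ne0$;*
2. *$w(\xi)^q=1$ for every power of two $q\ge d$.*

*Proof.* We construct $x$ with values in $\mathbb R^d$ and rescale at the end. We also arrange that $\dim Q=(d-1)(n-1)$, and that $(d-1)\zeta$ has a smooth section $\sigma$ with exactly one zero, which is transverse. By (F1) this gives the first assertion. For $n=1$, take $Q$ to be a point.

To pass from $n$ to $2n$, put
$$Q'=(S^{d-1}\times Q\times Q)\big/\big((a,b,b')\sim(-a,b',b)\big),$$
with covering fibre $E_b\sqcup E_{b'}$. Let $x'$ equal $a+\theta x$ on $E_b$ and $-a+\theta x$ on $E_{b'}$. For small $\theta>0$ this is injective on fibres.

Let $\bar a=(a_1,\dots,a_{d-1})$. Let $\sigma'$ equal $\sigma(b)+\bar a$ on $E_b$ and $\sigma(b')-\bar a$ on $E_{b'}$. It vanishes exactly when $\bar a$, $\sigma(b)$ and $\sigma(b')$ all vanish. This is a single transverse zero in $Q'$.

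For the second assertion, note that $\xi'$ extends to $S^\infty\times_{\mathbb Z/2}(Q\times Q)$. Let $\gamma$ be the line bundle pulled back from the tautological bundle of $\mathbb{RP}^\infty$, and let $y=w_1(\gamma)$. The bundle $\xi'$ restricts to $\xi\times\xi$ on the fibre, and to $\xi\oplus(\xi\otimes\gamma)$ on the diagonal. Since $w(q\xi)=1$, the two restrictions of $w(q\xi')$ are $1$ and $(1+y)^{qn}=1+y^{qn}$. By (F3), $w(q\xi')=1+y^{qn}$. On $Q'$ we have $y^d=0$, and $qn\ge d$. ∎

### B.3 The Obstruction

**Proposition 10.** *Let $D=2^s+1$ with $s\ge0$, and let $n=2(D-1)$. There is $\delta>0$ with the following property. For any $2D-2$ channels on $[0,1]^D$, there are multisets $X^+,X^-$ of size $n$ with equal marginals and $\operatorname{dist}(X^+,X^-)\ge\delta$.*

*Proof.* Apply Lemma 9 in dimension $D$. Choose $r>0$ so that, for every $b\in Q$, the closed Euclidean balls of radius $r$ about the points $x(e)$, $e\in E_b$, are disjoint and lie in the cube.

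A unit vector of $D\xi$ over $b$ is a family $v=(v_e)_{e\in E_b}$ in $\mathbb R^D$ with $\sum_e|v_e|^2=1$. Put
$$x_e^\pm=x(e)\pm rv_e,\qquad X^\pm=\{x_e^\pm:e\in E_b\}.$$
The balls are disjoint and $v\ne0$, so $X^+\ne X^-$. By compactness, $\operatorname{dist}(X^+,X^-)\ge\delta$ for some $\delta>0$ independent of $b$ and $v$.

Given channels $g_1,\dots,g_{2D-2}$, write $g_1(x_e^\pm)=c_e\pm a_e$. Then $c_e$ is even in $v$ and $a_e$ is odd. Consider the equations
$$\begin{aligned}
&c_e-\tfrac1n\textstyle\sum_{e'}c_{e'}=0 &&(e\in E_b),\\
&\textstyle\sum_e a_e^{\,l}=0 &&(l=1,3,\dots,n-1),\\
&\textstyle\sum_e\big(g_k(x_e^+)^l-g_k(x_e^-)^l\big)=0 &&(2\le k\le2D-2,\ 1\le l\le n).
\end{aligned}\tag{5}$$
Their left sides form a section of $\pi^*\zeta\oplus R\lambda$ over $P(D\xi)$, where
$$R=\frac n2+(2D-3)n=(Dn-1)+(D-2)(n-1).$$
The top class of this bundle is $\pi^*w_{n-1}(\xi)\cdot t^R$.

Lemma 9 with $q=2D-2$ gives $w(D\xi)^{-1}=w(\xi)^{D-2}$. Since $w_i(\xi)=0$ for $i\ge n$, the part of this class in degree $(D-2)(n-1)$ is $w_{n-1}(\xi)^{D-2}$. By (F2) and the projection formula,
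$$\pi_!\big(\pi^*w_{n-1}(\xi)\cdot t^R\big)=w_{n-1}(\xi)^{D-1}\ne0.$$
So (5) has a solution, by (F1).

At a solution, the third line gives $g_k(X^+)=g_k(X^-)$ for $k\ge2$. By the second line and Newton's identities, the elementary symmetric polynomials of odd degree in the $a_e$ vanish. As $n$ is even, $\prod_e(T-a_e)$ is an even polynomial, so $\{a_e\}=\{-a_e\}$ as multisets. By the first line, all $c_e$ are equal. Hence $g_1(X^+)=g_1(X^-)$ as well. ∎

*End of the proof of Theorem 2.* Suppose that $2d-2$ channels give density for some $M\ge4d$. This includes the case of fewer channels, since constant channels can be added.

Let $D-1$ be the least power of two that is at least $d-1$. Then $n=2(D-1)<4(d-1)<M$. By Lemma 8, for every $\varepsilon>0$ there are $2d-2$ channels on $[0,1]^d$ that are $(n,\varepsilon)$-resolving. Applying Lemma 4 a total of $D-d$ times gives $2D-2$ such channels on $[0,1]^D$. For $\varepsilon<\delta$ this contradicts Proposition 10. ∎

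## C Proof of Theorem 3

Put $N=(2M-1)d$. Let $p:\mathbb R^d\to\mathbb R^\nu$ list the monomials of degrees $1$ to $M$. For $X,Y\in(\mathbb R^d)^M$, put
$$\Delta(X,Y)=\sum_m p(x_m)-\sum_m p(y_m).$$
Then $\Delta(X,Y)=0$ iff $X=Y$ as multisets. To see this, apply Newton's identities to a linear functional that is injective on the points of $X$ and $Y$.

Expanding monomials gives $p(x+a)=T(a)p(x)+p(a)$, where the matrix $T(a)$ is polynomial in $a$ and $T(0)=I$. Therefore
$$\Delta(X+a,Y+a)=T(a)\Delta(X,Y).\tag{6}$$

*Limit directions.* Let $S=\{(X,Y):x_1=0,\ \Delta(X,Y)\ne0\}$, and let $\Gamma$ be the graph of $\Delta/|\Delta|$ over $S$. This is a semialgebraic set of dimension $N$. Every nonempty semialgebraic set satisfies $\dim(\overline\Gamma\setminus\Gamma)<\dim\Gamma$ [17, Prop. 2.8.13]. Since $(0,0)\notin S$, the semialgebraic set of unit vectors
$$\Lambda=\{\theta:((0,0),\theta)\in\overline\Gamma\}$$
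has dimension at most $N-1$.

*Projection.* For a fixed unit vector $\theta$, the matrices $W\in\mathbb R^{N\times\nu}$ with $W\theta=0$ form a subspace of codimension $N$. So the matrices that annihilate some $\theta\in\Lambda$ form a set of dimension at most $(N-1)+(N\nu-N)<N\nu$. Fix a matrix $W$ outside this set.

*Injectivity on a small cube.* We claim that for some $r>0$, we have $W\Delta(X,Y)\ne0$ for all distinct multisets $X,Y$ in $[0,r]^d$. Otherwise there are distinct multisets $X^i,Y^i$ whose points tend to $0$, with $W\Delta(X^i,Y^i)=0$. Put $a_i=x^i_1$. The pairs $(X^i-a_i,Y^i-a_i)$ lie in $S$ and tend to $(0,0)$. Along a subsequence, the values $\theta_i$ of $\Delta/|\Delta|$ at these pairs converge to some $\theta\in\Lambda$. By (6), $WT(a_i)\theta_i=0$. In the limit $W\theta=0$, contrary to the choice of $W$.

*Representation.* Put $\phi(x)=Wp(rx)$. Then $\Phi(X)=\sum_{x\in X}\phi(x)$ is continuous and injective on the compact space of multisets of size $M$ in $K$. It is therefore a homeomorphism onto a compact subset of $\mathbb R^N$. For a continuous invariant $f$, extend $f\circ\Phi^{-1}$ to a continuous $\rho$ on $\mathbb R^N$ by Tietze's theorem. The converse is immediate. ∎

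## D Proof of Theorem 6

*Upper bound.* Write $x=(z,u)\in[0,1]^{d-1}\times[0,1]$. Triangulate $[0,1]^{d-1}$ with simplices of diameter at most $\varepsilon$. Let $z_1,z_2,\dots$ be the vertices and $\beta_j$ their barycentric coordinate functions. At most $d$ of the $\beta_j$ are nonzero at any point. Put
$$\phi_l(z,u)=\sum_j\beta_j(z)\,(2j+u)^l,\qquad l=0,\dots,2dM-1.$$
For $\mu=\sum_m c_m\delta_{x_m}$ with $x_m=(z^{(m)},u_m)$, the number $\int\phi_l\,d\mu$ is the $l$-th moment of
$$\hat\mu=\sum_{m,j}c_m\,\beta_j(z^{(m)})\,\delta_{2j+u_m}.$$
This is a measure on the line with at most $dM$ atoms.

Suppose that $\mu$ and $\nu$ have equal pooled vectors. Then $\hat\mu-\hat\nu$ has at most $2dM$ atoms, and its moments of orders $0,\dots,2dM-1$ vanish. By the Vandermonde determinant, $\hat\mu=\hat\nu$.

For a $1$-Lipschitz function $F$ on $K$, define $\hat F(2j+u)=F(z_j,u)$. Then $|\int F\,d\mu-\int\hat F\,d\hat\mu|\le M\varepsilon$, and likewise for $\nu$. Hence $d_{\rm BL}(\mu,\nu)\le2M\varepsilon$. Lemma 7 now gives density.

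*Lower bound.* This part follows the method of [13]. Put $n=M-1$, and suppose that latent dimension $N$ gives density. Repeat the proof of Lemma 8, with $d_{\rm BL}$ in place of $\operatorname{dist}$ and $\mu+\delta_{p_j}$ in place of $X^{(j)}$. For every $\varepsilon>0$ this yields $\phi:K\to\mathbb R^N$ such that any two members of $\mathcal W_n$ supported in $K'$ with equal pooled vectors are within $\varepsilon$.

Write $n=\sum_i n_i$ as a sum of $\alpha(n)$ distinct powers of two. Take the product of the manifolds of Lemma 9 for the sizes $n_i$, and place their configurations in disjoint subcubes of the interior of $K'$. This gives a family of $n$-point configurations with bundle $\xi=\bigoplus_i\xi_i$.

Since $d$ is a power of two, $w(\xi)^d=1$, and so $w((d+1)\xi)^{-1}=w(\xi)^{d-1}$. The part of this class in degree $(d-1)(n-\alpha(n))$ is $\prod_i w_{n_i-1}(\xi_i)^{d-1}$. It is nonzero by Lemma 9 and the Künneth formula. By (F2), we have $t^N\ne0$ on $P((d+1)\xi)$ whenever
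$$N<(d+1)n+(d-1)(n-\alpha(n))=2dn-(d-1)\alpha(n).\tag{7}$$

Choose $r$ as in Proposition 10, with the balls inside $K'$. For a unit vector $(v_e,c_e)_e$ of $(d+1)\xi$, where $v_e\in\mathbb R^d$ and $c_e\in\mathbb R$, put
$$\mu^\pm=\sum_e\frac{1\pm c_e}{2}\,\delta_{x(e)\pm rv_e}.$$
These two measures always differ, so by compactness their distance is at least some $\delta>0$. The odd map $\int\phi\,d(\mu^+-\mu^-)$ is a section of $N\lambda$. Under (7) it has a zero by (F1), which is impossible for $\varepsilon<\delta$. Hence (7) fails. ∎

**Remark.** For comparison with Theorem 1, apply this classical obstruction without weights when $d-1$ is a power of two. The bundle is then $d\xi$, with $w(d\xi)^{-1}=w(\xi)^{d-2}$, and the pairs are the $X^\pm$ of Proposition 10. The same computation gives
$$N_{\rm ap}(M,d)\ge(2d-2)(M-1)-(d-2)\,\alpha(M-1).$$
In these dimensions, which include $d=3$, no encoder can lower the coefficient $2d-1$ by more than one.
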